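# A Frobenius-Norm Performance Guarantee for Nuclear Norm Minimization with an Ellipsoidal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Bresler stated that, under a rank-restricted isometry condition, the error of nuclear norm minimization with an ellipsoidal constraint is at most $K_0\|X-X_r\|_F+K_1\epsilon$, with constants independent of the dimensions. This inequality cannot hold for all $X$, and later guarantees for general operators use the nuclear norm of $X-X_r$. We prove the Frobenius-norm inequality for every operator below the sharp restricted isometry threshold, when the low-rank part of $X$ is arbitrary and the remainder is randomly oriented. For $p$ measurements of an $m\times n$ matrix, $m\geqslant n$, we obtain $K_0=O(\sqrt{p/(mr)})$ under arbitrary noise. Under zero noise, or isotropic noise of norm at most $\epsilon/2$, we obtain the smaller constant $K_0=O(\sqrt{1+\delta_{\lceil p/m\rceil}})$, where the isometry constant may exceed one. Neither bound requires a quotient property, and both orders are optimal.

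# 1 Introduction

Low-rank matrix recovery asks for a matrix $X\in\mathbb C^{m\times n}$, $m\geqslant n$, given data $b=\mathcal AX+\nu\in\mathbb C^p$ with $\|\nu\|_2\leqslant\epsilon$. The prior information is that $X$ is close to its best rank-$r$ approximation $X_r$. The standard convex method returns a matrix $X^\star$ of least nuclear norm among those that fit the data to within $\epsilon$. Recht, Fazel, and Parrilo [RFP10] introduced the rank-restricted isometry constants $\delta_j(\mathcal A)$ to analyze it in the noiseless, exactly low-rank case.

For the general case, Lee and Bresler [LB09] stated that $\delta_{3r}(\mathcal A)<1/(1+4/\sqrt3)\approx0.302$ implies

$$\|X^\star-X\|_F\leqslant K_0\|X-X_r\|_F+K_1\epsilon, \tag{1}$$

with $K_0,K_1$ depending only on $\delta_{3r}(\mathcal A)$. Their proof uses $\|X-X_r\|_*\leqslant\sqrt r\,\|X-X_r\|_F$, although $X-X_r$ may have rank $n-r$. The statement itself is false, as Theorem 2.3 below shows. The obstruction is the one that Cohen, Dahmen, and DeVore [CDD09] found for sparse vectors.

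Cai and Zhang [CZ14] proved that $\delta_{tr}(\mathcal A)<\sqrt{1-1/t}$ implies

$$\|X^\star-X\|_F\leqslant Cr^{-1/2}\|X-X_r\|_*+C\epsilon, \tag{2}$$

and that this threshold is sharp for $t\geqslant4/3$. At order $3r$ it is about $0.816$. The remaining orders were settled in [ZL18], and the same thresholds were recently obtained for the matrix LASSO [Zha26]. However, (2) yields (1) only with $K_0$ of order $\sqrt{n/r}$. This loss occurs already for a low-rank matrix perturbed by white noise.

Smaller values of $K_0$ are known to hold with high probability for particular random operators. Wojtaszczyk [Woj10] treated sparse vectors by means of a *quotient property*, which says that every data vector has a preimage of small $\ell_1$ norm. Candès and Plan [CP11] extended this method to matrices for Gaussian operators, and Liu [Liu11] to Pauli measurements, with a polylogarithmic loss. The quotient property does not follow from restricted isometry. One can also obtain a Frobenius-norm bound by enlarging $\epsilon$ until $X_r$ is feasible, but this requires knowing the size of the remainder.

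In this paper we determine the best order of $K_0$ that restricted isometry guarantees when the remainder is randomly oriented. The operator is fixed, and $\epsilon$ need not account for the remainder. The bound for arbitrary noise is an elementary averaged form of the quotient argument. Our main result is the sharper bound for zero or isotropic noise, which needs a different method. We show that $X^\star$ is within $O(\|X-X_r\|_F)$ of a matrix that nearly satisfies the usual cone condition at $X_r$. Matching examples show that neither bound can be improved in order.

# 2 Performance Guarantee

We use the inner product $\langle X,Y\rangle=\mathrm{Tr}(Y^HX)$ on $\mathbb C^{m\times n}$ and assume $m\geqslant n\geqslant r\geqslant1$. The Frobenius, nuclear, and operator norms are written $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|$. The singular values of $Z$ are $\sigma_1(Z)\geqslant\sigma_2(Z)\geqslant\cdots$, and $Z_j$ is a best rank-$j$ approximation of $Z$. For a fixed $\epsilon\geqslant0$, consider

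$$\text{P:}\qquad \min_{Z\in\mathbb C^{m\times n}}\|Z\|_*\quad\text{subject to}\quad\|\mathcal AZ-b\|_2\leqslant\epsilon .$$

The constant $\delta_j(\mathcal A)$ is the least $\delta\geqslant0$ such that

$$(1-\delta)\|Z\|_F^2\leqslant\|\mathcal AZ\|_2^2\leqslant(1+\delta)\|Z\|_F^2\qquad\text{whenever }\mathrm{rank}(Z)\leqslant j.$$

Values above one are allowed, in which case only the upper inequality has content.

A random matrix $T$ is *isotropic* if $UTV^H$ has the same law as $T$ for all unitary $U,V$. Its singular values may have any distribution. A random vector $\nu$ is isotropic if its law is unitarily invariant; this includes $\nu=0$. Throughout, $t>1$, the number $tr$ is an integer, and

$$0<\delta<\sqrt{1-1/t}.$$

The letters $C,c$ denote positive constants that depend only on $\delta$ and $t$ and may change from line to line.

**Theorem 2.1** *Let $\delta_{tr}(\mathcal A)\leqslant\delta$, let $k=\lceil p/m\rceil$, and let $T$ be isotropic. Each of the following holds with probability at least $1-e^{-n}$, simultaneously for all $X=L+T$ with $\mathrm{rank}(L)\leqslant r$ and all solutions $X^\star$ of P with $b=\mathcal AX+\nu$.*

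*(a) For all $\nu$ with $\|\nu\|_2\leqslant\epsilon$,*

$$\|X^\star-X\|_F\leqslant C\sqrt{\frac{p}{mr}}\;\|T\|_F+C\epsilon. \tag{3}$$

*(b) If $\nu$ is isotropic and independent of $T$, and $\|\nu\|_2\leqslant\epsilon/2$ almost surely, then*

$$\|X^\star-X\|_F\leqslant C\sqrt{1+\delta_k(\mathcal A)}\;\|T\|_F+C\epsilon. \tag{4}$$

The matrix $L$ may depend on $T$. In particular, for a fixed $X$ and independent Haar unitary matrices $U,V$, we may take $L=UX_rV^H$ and $T=U(X-X_r)V^H$. This gives the following form of (1).

**Corollary 2.2** *Let $\delta_{tr}(\mathcal A)\leqslant\delta$. If $X$ has any prescribed singular values and Haar-distributed singular vectors, then (a) and (b) hold with $\|X-X_r\|_F$ in place of $\|T\|_F$. Equivalently, they hold for each fixed $X$ measured by $Z\mapsto\mathcal A(UZV^H)$, an operator with the same isometry constants as $\mathcal A$.*

The case $T=0$, $\epsilon=0$ of Theorem 2.1 is uniform exact recovery. Hence, for $t\geqslant4/3$, the threshold on $\delta$ cannot be raised uniformly in $r$ [CZ14].

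By (3), the constants in (1) are dimension-free for every operator below the threshold that uses the optimal number $p=O(mr)$ of measurements. Splitting a rank-$k$ matrix into orthogonal pieces of rank at most $r$ gives

$$1+\delta_k(\mathcal A)\leqslant C\min\Big\{\frac p{mr},\ \|\mathcal A\|^2\Big\}.$$

Thus (4) is never weaker in order than (3). It is dimension-free for any $p$ as soon as $\mathcal A$ is bounded on matrices of rank $k$. No lower isometry bound is needed beyond order $tr$. If the rows of $\mathcal A$ are orthogonal and of equal norm, then $\|\mathcal A\|^2\leqslant2mn/p$, and (4) gives $K_0\leqslant C(n/r)^{1/4}$ for every $p$.

The next theorem shows that the randomness assumptions cannot be dropped and that the constants have the right order.

**Theorem 2.3** *(i) If $\delta_{tr}(\mathcal A)\leqslant\delta$ and $p<mn$, there is an $X$ for which, with $\epsilon=0$,*

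$$\|X^\star-X\|_F\geqslant\sqrt{mn/p-1}\;\|X-X_r\|_F>0.$$

*(ii) Let $m=n\geqslant Cr$ and $\epsilon=1/2$. There are an operator with $\delta_{tr}(\mathcal A)\leqslant\delta$ and $\|\mathcal A\|\leqslant1$, and a fixed $\nu$ with $\|\nu\|_2=\epsilon$, with the following property. For every $X=Q/\sqrt n$ with $Q$ unitary, all solutions of P satisfy $\|X^\star-X\|_F\geqslant c\sqrt{n/r}$.*

*(iii) Let $m=n$, and let $j,k$ be integers with $r\leqslant j$ and $Cj\leqslant k\leqslant n$. There are an operator with*

$$p=nk,\qquad\delta_{tr}(\mathcal A)\leqslant\delta,\qquad1+\delta_k(\mathcal A)\leqslant Ck/j,$$

*and an isotropic $X$ with $\|X-X_r\|_F\leqslant1$, with the following property. With probability at least $1/3$, all solutions of P with $\epsilon=0$ satisfy $\|X^\star-X\|_F\geqslant c\sqrt{k/j}$.*

Part (ii) contradicts the statement in [LB09], as does part (i) with $p=O(mr)$. Part (iii) with $j=r$ matches (3). As $j$ varies, it matches (4) over the whole range of $1+\delta_k(\mathcal A)$, from order $1$ to order $k/r$.

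# 3 Proof of Performance Guarantee

We begin with a standard consequence of restricted isometry.

**Lemma 3.1** *There is $\eta\in(0,1/4]$, depending only on $\delta$ and $t$, with the following property. Suppose that $\delta_{tr}(\mathcal A)\leqslant\delta$, $\mathrm{rank}(L)\leqslant r$, $B\geqslant0$, and*

$$\|L+D\|_*\leqslant\|L\|_*+\eta\|D\|_*+B.$$

*Then $\|D\|_F\leqslant C(B/\sqrt r+\|\mathcal AD\|_2)$.*

**Proof** Ranjan and Vidyasagar [RV19], building on [CZ14], proved the following. If a real matrix $A$ has sparse restricted isometry constant of order $tr$ at most $\delta<\sqrt{1-1/t}$, then

$$\|x_S\|_2\leqslant\rho r^{-1/2}\|x_{S^c}\|_1+\tau\|Ax\|_2$$

for all $x$ and $|S|\leqslant r$, where $\rho\in[0,1)$ and $\tau$ depend only on $\delta,t$. Following [OMFH11], apply this to the real-linear map $x\mapsto\mathcal A(\sum_ix_iu_iv_i^H)$, where $u_i,v_i$ are the singular vectors of $D$. We obtain

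$$\|D_r\|_F\leqslant\rho r^{-1/2}\|D-D_r\|_*+\tau\|\mathcal AD\|_2. \tag{5}$$

Put $x=\|D_r\|_*$ and $y=\|D-D_r\|_*$. Mirsky's inequality $\|L+D\|_*\geqslant\sum_i|\sigma_i(L)-\sigma_i(D)|$ gives $y-x\leqslant\eta(x+y)+B$. By (5),

$$(1-\rho)(x+y)=(1+\rho)(y-x)+2(x-\rho y)\leqslant2\eta(x+y)+2B+2\tau\sqrt r\|\mathcal AD\|_2.$$

With $\eta=(1-\rho)/4$, this gives $\|D\|_*\leqslant C(B+\sqrt r\|\mathcal AD\|_2)$. The claim follows from (5) and $\|D-D_r\|_F\leqslant\|D\|_*/\sqrt r$. ∎

Next we recall concentration of measure, regarding complex spaces as real Euclidean spaces. A real $1$-Lipschitz function of a Haar unitary matrix of size $N$ exceeds its mean by $x$ with probability at most $e^{-Nx^2/12}$ [MM13]. Taking one column gives the corresponding bound on a sphere.

Let $\xi$ have two independent components, each either a Haar unitary matrix of size at least $N$ or a uniform point on the sphere of radius $\sqrt{p/N}$ in $\mathbb C^p$. Conditioning on one component shows that every real $1$-Lipschitz function $\psi$ satisfies

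$$\mathbb P\{\psi(\xi)\geqslant\mathbb E\psi(\xi)+x\}\leqslant2e^{-Nx^2/48},\qquad x>0. \tag{6}$$

**Lemma 3.2** *Let $\delta_{tr}(\mathcal A)\leqslant\delta$ and $T=U\Sigma V^H$, where $\|\Sigma\|_F=1$ and $U,V$ are independent Haar unitary matrices. There is an absolute constant $C_0$ such that, with probability at least $1-e^{-n}/2$,*

$$\|\mathcal AT\|_2\leqslant C_0\qquad\text{and}\qquad\min\{\|Z\|_*:\mathcal AZ=\mathcal AT\}\leqslant M:=C_0\sqrt{p/m}. \tag{7}$$

**Proof** The operator $\mathcal A$ is injective on matrices supported on $r$ fixed columns, so $p\geqslant mr$. The entries of $T$ are uncorrelated with variance $1/(mn)$. Since $\delta_1(\mathcal A)<1$, it follows that $\mathbb E\|\mathcal AT\|_2^2\leqslant2$.

Let $\mathcal P$ be the orthogonal projection onto $(\ker\mathcal A)^\perp$. Then $\mathcal A\mathcal PT=\mathcal AT$ and

$$\mathbb E\|\mathcal PT\|_*\leqslant\big(n\,\mathbb E\|\mathcal PT\|_F^2\big)^{1/2}\leqslant\sqrt{p/m}.$$

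Both quantities in (7) are seminorms of $T$ bounded by $\sqrt2\|T\|_*$. Since $\|YY'\|_*\leqslant\|Y\|_F\|Y'\|_F$, they are $2$-Lipschitz in $(U,V)$. Apply (6) with $N=n$. ∎

The use of the least-squares preimage $\mathcal PT$ follows the quotient estimates of [Liu11] and [BA18]. Lemmas 3.1 and 3.2 suffice for part (a).

For part (b) we need to know that a fixed translation rarely lowers an even convex function by much. This is in the spirit of Anderson's inequality [And55], but we must compare the two values at the same random point. We use Richardson extrapolation of the Moreau envelope, for which the errors at different scales telescope.

**Lemma 3.3** *Let $\varphi$ be an even, convex, $\ell$-Lipschitz function on a Euclidean space. There are continuous even functions $F_s\leqslant\varphi$, $s>0$, such that for all $x,y$ and $s$,*

$$\frac{F_s(x)+F_s(y)}2\leqslant F_s\Big(\frac{x+y}2\Big)+\frac{\|x-y\|_2^2}{4s}, \tag{8}$$

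$$\sum_{l\geqslant0}\frac{\varphi(x)-F_{2^ls}(x)}{2^ls}\leqslant\ell^2. \tag{9}$$

**Proof** Let $\varphi^*$ be the convex conjugate of $\varphi$, let $\varphi_0=\varphi$, and let

$$\varphi_s(x)=\min_y\Big\{\varphi(y)+\frac{\|x-y\|_2^2}{2s}\Big\}=\max_{\|w\|_2\leqslant\ell}\Big\{\langle w,x\rangle-\varphi^*(w)-\frac s2\|w\|_2^2\Big\}.$$

The first expression shows that $\varphi_s$ is even and that $\varphi_s-\|\cdot\|_2^2/(2s)$ is concave. The second shows that $\varphi_s(x)$ is convex in $x$ and in $s\geqslant0$, and that

$$q_s:=(\varphi-\varphi_s)/s\in[0,\ell^2/2].$$

Define $F_s=2\varphi_s-\varphi_{2s}$. Convexity in $s$ gives $F_s\leqslant\varphi$. The function $F_s-\|\cdot\|_2^2/s$ is concave, which gives (8). Finally, $(\varphi-F_s)/s=2(q_s-q_{2s})$, so the sum in (9) is at most $2q_s(x)\leqslant\ell^2$. ∎

**Lemma 3.4** *Let $f$ be a finite, even, convex function, and let $\mathcal J$ be a linear map into its domain such that $\varphi=f\circ\mathcal J$ is Lipschitz. Let $F_s$ be given by Lemma 3.3, and let $\xi$ be as in (6). Then for each fixed $y$ and $s,u>0$,*

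$$\mathbb P\{f(\mathcal J\xi-y)\leqslant F_s(\xi)-u\}\leqslant2e^{-Nsu/48}.$$

**Proof** Let $\Omega=\{x:f(\mathcal Jx-y)\leqslant F_s(x)-u\}$, which we may assume nonempty. For $x,x'\in\Omega$, evenness, convexity, and (8) give

$$\begin{aligned}
\varphi\Big(\frac{x-x'}2\Big)&\leqslant\frac{f(\mathcal Jx-y)+f(\mathcal Jx'-y)}2\leqslant\frac{F_s(x)+F_s(-x')}2-u\\
&\leqslant F_s\Big(\frac{x-x'}2\Big)+\frac{\|x+x'\|_2^2}{4s}-u.
\end{aligned}$$

Since $F_s\leqslant\varphi$, the sets $\Omega$ and $-\Omega$ are at distance at least $2\sqrt{su}$. The function

$$\psi(x)=\tfrac12\big(\mathrm{dist}(x,-\Omega)-\mathrm{dist}(x,\Omega)\big)$$

is odd, $1$-Lipschitz, and at least $\sqrt{su}$ on $\Omega$. Its mean is zero because $\xi$ and $-\xi$ have the same law. Apply (6). ∎

The following decomposition of the solution is the main step.

**Proposition 3.5** *Let $\mathcal A,T$ be as in Lemma 3.2, $\nu$ as in Theorem 2.1(b), and $\eta$ as in Lemma 3.1. With probability at least $1-e^{-n}$, (7) holds and, for every $L$ of rank at most $r$, every solution of P with $b=\mathcal A(L+T)+\nu$ can be written as $X^\star=L+D+R$, where*

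$$\|L+D\|_*\leqslant\|L\|_*+\eta\|D\|_*+C\sqrt r,\qquad\|R\|_F\leqslant C,\qquad\|R\|_*\leqslant2M. \tag{10}$$

**Proof** *Step 1: the cost of fitting the remainder.* For $\epsilon>0$ define

$$f(w)=\min_Z\Big\{\|Z\|_*+\frac{2M}\epsilon\big(\|\mathcal AZ-w\|_2-\epsilon\big)_+\Big\},\qquad w\in\mathbb C^p.$$

For $\epsilon=0$ define $f(w)=\min\{\|Z\|_*:\mathcal AZ=w\}$ on the range of $\mathcal A$. In both cases $f$ is even and convex, and

$$|f(w+\mathcal AY)-f(w)|\leqslant\|Y\|_*. \tag{11}$$

For $\epsilon>0$ it is also $(2M/\epsilon)$-Lipschitz.

From now on let $w=\mathcal AT+\nu=b-\mathcal AL$. We claim that on the event (7),

$$\|X^\star\|_*\leqslant\|L\|_*+f(w)\leqslant\|L\|_*+M. \tag{12}$$

Let $Z'$ attain the minimum in (7). Then $\|\mathcal AZ'-w\|_2\leqslant\epsilon/2$, so $f(w)\leqslant M$. Let $Z$ attain $f(w)$. If $\|\mathcal AZ-w\|_2\leqslant\epsilon$, then $L+Z$ is feasible for P and (12) follows. Otherwise write $\|\mathcal AZ-w\|_2=\epsilon+\gamma$ and put $\theta=\gamma/(\gamma+\epsilon/2)$. The matrix $L+(1-\theta)Z+\theta Z'$ is feasible, and its nuclear norm is at most

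$$\|L\|_*+\|Z\|_*+2\gamma M/\epsilon=\|L\|_*+f(w).$$

*Step 2: low-rank translations.* Condition on $V$ and $\|\nu\|_2$. Write $\nu=\|\nu\|_2\sqrt{m/p}\,\zeta$, where $\zeta$ is uniform on the sphere of radius $\sqrt{p/m}$ and independent of $U$. Then $\xi=(U,\zeta)$ satisfies (6) with $N=m$, and $w=\mathcal J\xi$ for the linear map

$$\mathcal J(U,\zeta)=\mathcal A(U\Sigma V^H)+\|\nu\|_2\sqrt{m/p}\,\zeta$$

on $\mathbb C^{m\times m}\times\mathbb C^p$. The function $\varphi=f\circ\mathcal J$ is $1$-Lipschitz in $U$ by (11), and $C_0$-Lipschitz in $\zeta$. So Lemma 3.3 applies with $\ell^2=1+C_0^2$.

For a constant $\beta$ chosen below and integers $l\geqslant0$, put

$$\lambda_l=2^{-l}/\sqrt r,\qquad s_l=\beta/\lambda_l,\qquad g_l=\varphi(\xi)-F_{s_l}(\xi)\geqslant0.$$

By (9),

$$\sum_{l\geqslant0}\lambda_lg_l\leqslant\beta\ell^2. \tag{13}$$

A matrix of rank at most $J$ and nuclear norm at most one is a product of $m\times J$ and $J\times n$ matrices of Frobenius norm at most one. Take $(\eta/8)$-nets for both factors. Their products form a set $\mathcal N_J$ of size at most $(1+16/\eta)^{4mJ}$ that approximates every such matrix to within $\eta/4$ in nuclear norm.

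Apply Lemma 3.4 with $y=2^a\mathcal AY$, $s=s_l$, and $u=\lambda_l(J+l+a)/2$, for all integers $J\geqslant1$, $l,a\geqslant0$ and all $Y\in\mathcal N_J$. The total failure probability is at most

$$\sum_{J,l,a}2(1+16/\eta)^{4mJ}e^{-m\beta(J+l+a)/96}\leqslant e^{-m}/2,$$

once $\beta$ is large in terms of $\eta$. Outside this failure event,

$$f(w)-f(w-2^a\mathcal AY)\leqslant g_l+\lambda_l(J+l+a)/2$$

for all these choices.

Now let $Y$ be any matrix of rank at most $J$, and take the least integer $a\geqslant0$ with $\|Y\|_*\leqslant2^a$. By (11), replacing $Y$ by a nearest point of $2^a\mathcal N_J$ changes $f$ by at most $\eta2^a/4$. Moreover,

$$\lambda_ll\leqslant1,\qquad\lambda_la/2\leqslant\eta2^a/4+C,\qquad2^a\leqslant2\|Y\|_*+1.$$

Therefore

$$f(w)-f(w-\mathcal AY)\leqslant g_l+\lambda_lJ/2+\eta\|Y\|_*+C \tag{14}$$

for all $l$, $J$, and $Y$ of rank at most $J$. The event that (7) and (14) both hold has probability at least $1-e^{-n}$ and does not involve $L$. The rest of the proof is deterministic on this event.

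*Step 3: the singular values of the solution.* For $\lambda\geqslant0$, let $S(\lambda)$ be obtained from $X^\star$ by replacing each singular value $\sigma$ by $(\sigma-\lambda)_+$. Define the continuous function

$$\Phi(\lambda)=\|S(\lambda)\|_*-\|L\|_*-\eta\|S(\lambda)-L\|_*.$$

Fix $l$, let $j$ be the number of singular values of $X^\star$ above $\lambda_l$, and put $Y=X^\star_j-L$. Since

$$\mathcal A(X^\star-X_j^\star)-(w-\mathcal AY)=\mathcal AX^\star-b,$$

we have $f(w-\mathcal AY)\leqslant\|X^\star\|_*-\|X^\star_j\|_*$. Together with (12) and (14), this gives

$$\|X_j^\star\|_*-\|L\|_*\leqslant g_l+\lambda_l(j+r)/2+\eta\|Y\|_*+C.$$

Here $\|X^\star_j\|_*=\|S(\lambda_l)\|_*+j\lambda_l$ and $\|Y\|_*\leqslant\|S(\lambda_l)-L\|_*+j\lambda_l$. Since $\eta\leqslant1/2$, the terms containing $j$ may be dropped, and

$$\Phi(\lambda_l)\leqslant g_l+C\sqrt r.$$

Also $g_0\leqslant\beta\ell^2\sqrt r$ by (13). Hence there is $B$ with $0\leqslant B\leqslant C\sqrt r$ such that

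$$\Phi(\lambda_0)\leqslant B\qquad\text{and}\qquad\Phi(\lambda_l)\leqslant g_l+B\quad\text{for all }l. \tag{15}$$

*Step 4: the decomposition.* Let $\bar\lambda\in[0,\lambda_0]$ be the least $\lambda\geqslant0$ with $\Phi(\lambda)\leqslant B$. Put

$$D=S(\bar\lambda)-L,\qquad R=X^\star-S(\bar\lambda).$$

The first inequality in (10) holds by construction. If $\bar\lambda=0$, then $R=0$ and we are done.

Otherwise $\Phi(\bar\lambda)=B$. Let $H(\lambda)=\sum_i(\sigma_i(R)-\lambda)_+$. This function is nonincreasing and vanishes for $\lambda\geqslant\bar\lambda$. For $0\leqslant\lambda<\bar\lambda$,

$$H(\lambda)=\|S(\lambda)-S(\bar\lambda)\|_*=\|S(\lambda)\|_*-\|S(\bar\lambda)\|_*,$$

so the triangle inequality gives $\Phi(\lambda)-B\geqslant(1-\eta)H(\lambda)$. By (15), $H(\lambda_l)\leqslant2g_l$ for every $l$. By (12), $\|R\|_*=H(0)\leqslant2\Phi(0)\leqslant2M$. Finally, (13) gives

$$\|R\|_F^2=2\int_0^{\lambda_0}H(\lambda)\,d\lambda\leqslant2\sum_{l\geqslant1}\lambda_lH(\lambda_l)\leqslant4\beta\ell^2.$$

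∎

**Proof of Theorem 2.1**

Condition on the singular values of $T$. If $T=0$, apply Lemma 3.1 with $D=X^\star-L$ and $B=0$. Otherwise rescale so that $\|T\|_F=1$. Then $T$ has the law considered in Lemma 3.2. On the event (7),

$$\|\mathcal A(X^\star-L)\|_2\leqslant2\epsilon+C_0. \tag{16}$$

For (a), let $Z'$ attain the minimum in (7). The matrix $L+Z'$ is feasible for every admissible $\nu$, so $\|X^\star\|_*\leqslant\|L\|_*+M$. Lemma 3.1 and (16) give

$$\|X^\star-X\|_F\leqslant1+C(M/\sqrt r+1+\epsilon).$$

This proves (3), since $p\geqslant mr$.

For (b), use Proposition 3.5. As in [Can08], split the singular value decomposition of $R$ into consecutive blocks of $k$ terms. Each block after the first has Frobenius norm at most $k^{-1/2}$ times the nuclear norm of the preceding block. Hence

$$\|\mathcal AR\|_2\leqslant\sqrt{1+\delta_k(\mathcal A)}\,\big(\|R\|_F+k^{-1/2}\|R\|_*\big)\leqslant C\sqrt{1+\delta_k(\mathcal A)}.$$

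By (16), $\|\mathcal AD\|_2\leqslant2\epsilon+C\sqrt{1+\delta_k(\mathcal A)}$. Lemma 3.1 with $B=C\sqrt r$ bounds $\|D\|_F$ by a constant times this expression. Since $X^\star-X=D+R-T$, inequality (4) follows. ∎

# 4 Proof of Lower Bounds

**Proof of Theorem 2.3(i)** This is the argument of [CDD09]. The projection $\mathcal P$ onto $(\ker\mathcal A)^\perp$ has trace at most $p$. So some matrix unit $E$ satisfies $\|\mathcal PE\|_F^2\leqslant p/(mn)$. Take $X=\mathcal PE$. Since $\mathcal AX=\mathcal AE$, Lemma 3.1 gives $X^\star=E$, and

$$\|X^\star-X\|_F^2=1-\|X\|_F^2\geqslant(mn/p-1)\|X\|_F^2.$$

The matrix $X$ is not recovered, so its rank exceeds $r$. ∎

**Proof of Theorem 2.3(ii)** Let $q=\lceil tr/\delta\rceil$ and assume $n\geqslant16q$. Put

$$E=q^{-1/2}\mathrm{diag}(I_q,0),\qquad\gamma=4\sqrt{q/n},\qquad\mathcal AZ=Z-(1-\gamma)\langle Z,E\rangle E,\qquad\nu=E/2.$$

Then $\|\mathcal A\|\leqslant1$. If $\mathrm{rank}(Z)\leqslant tr$, then $|\langle Z,E\rangle|^2\leqslant(tr/q)\|Z\|_F^2$, so $\delta_{tr}(\mathcal A)\leqslant\delta$.

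The matrix $X/2+E/(2\gamma)$ is feasible and has nuclear norm at most $5\sqrt n/8$. Write any feasible matrix as $Z=X+\alpha E+Z'$ with $Z'\perp E$. Feasibility means

$$|\gamma\alpha-1/2|^2+\|Z'\|_F^2\leqslant1/4.$$

If $|\alpha|\leqslant1/(20\gamma)$, then $\|Z'\|_F\leqslant1/4$, and

$$\|Z\|_*\geqslant\sqrt n\,(1-1/80-1/4)>5\sqrt n/8.$$

Every solution therefore has error at least $1/(20\gamma)=\sqrt{n/q}/80$. ∎

**Proof of Theorem 2.3(iii)** We supplement a Gaussian operator with a partial trace. The matrices of least nuclear norm with the correct partial trace form a large convex set, and we show that one of them also fits the Gaussian measurements. The constant in the hypothesis $Cj\leqslant k\leqslant n$ is chosen last, so $n$ and $k/j$ may be assumed large.

*The operator.* Let $\mathcal G:\mathbb C^{n\times n}\to\mathbb C^{p_1}$ have independent complex Gaussian entries of variance $1/p_1$, where $p_1=C_1nj$ and $C_1$ is an integer. For each $i$, with probability at least $1-2e^{-n}$,

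$$\delta_i(\mathcal G)\leqslant C\big(\sqrt{ni/p_1}+ni/p_1\big). \tag{17}$$

This is the covering argument of [CP11]. The unit-norm matrices of rank at most $i$ have a $(1/8)$-net of size $e^{Cni}$. The difference of two such matrices splits into two orthogonal matrices of rank at most $i$. Hence the supremum of $|\langle(\mathcal G^*\mathcal G-I)Z,Z'\rangle|$ is at most twice its maximum over the net, and Bernstein's inequality gives (17). Fix $C_1$ so that (17) implies $\delta_{tr}(\mathcal G)\leqslant\delta/2$.

Let $q=\lfloor\sqrt{nk}/8\rfloor$ and $d=2\lfloor n/(4q)\rfloor$, so that $n/4\leqslant dq\leqslant n/2$. Let $\mathcal BZ$ be the sum of the first $d$ diagonal $q\times q$ blocks of $Z$. Then $\|\mathcal B\|=\sqrt d$. Define

$$\mathcal AZ=\big(\mathcal GZ,\ \sqrt{\delta/(2d)}\,\mathcal BZ\big),$$

padded with zeros to length $nk\geqslant p_1+q^2$. When (17) holds for $i=tr$ and $i=k$, this operator has the required isometry constants.

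*The matrix.* Let $X=U\,\mathrm{diag}(\mu,n^{-1/2},\dots,n^{-1/2})V^H$, where $U,V$ are Haar unitary matrices independent of each other and of $\mathcal G$, and $\mu\geqslant1$ is chosen below. Then $\|X-X_r\|_F\leqslant1$.

The matrix $Q=UV^H$ is Haar unitary, and $\mathbb E\|\mathcal BQ\|_F^2=dq^2/n\geqslant q/4$. The functions $\|\mathcal BQ\|_F$ and $\mathrm{Re}\,x^H(\mathcal BQ)y$, for unit $x,y$, are $\sqrt d$-Lipschitz in $Q$. Concentration and a net over $x,y\in\mathbb C^q$ show that, with probability at least $0.98$,

$$\|\mathcal BQ\|_F^2\geqslant q/8\qquad\text{and}\qquad\|\mathcal BQ\|\leqslant C.$$

These bounds imply $\sigma_{2h}(\mathcal BQ)\geqslant1/4$ for a fixed integer $h\geqslant cq$.

Replacing $\mu$ by $-\mu$ gives a matrix $X'$ with the same law as $X$, and $Q/\sqrt n$ is a convex combination of $X$ and $X'$. By Weyl's inequality,

$$\sigma_{2h}(\mathcal BQ)/\sqrt n\leqslant\max\{\sigma_h(\mathcal BX),\sigma_h(\mathcal BX')\}.$$

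Thus, with probability at least $0.49$,

$$\sigma_h(\mathcal BX)\geqslant1/(4\sqrt n). \tag{18}$$

*A feasible matrix of small norm.* Fix $X$ satisfying (18), and let $\mathcal BX=U'\Lambda V'^H$ be a singular value decomposition. Extend $I_d\otimes U'$ and $I_d\otimes V'$ by zero rows to $n\times dq$ isometries $\widetilde U,\widetilde V$. Index their columns by pairs $(l,i)$ with $l\leqslant d$ and $i\leqslant q$. The index sets

$$\mathcal I=\{(l,i):l\leqslant d/2,\ i\leqslant h\},\qquad\mathcal I'=\{(l,i):l>d/2,\ i\leqslant h\}$$

both have size $N=dh/2\geqslant cn$.

For $Y\in\mathbb C^{N\times N}$, let $\Delta(Y)$ be the Hermitian matrix with block $Y$ in position $\mathcal I\times\mathcal I'$, block $Y^H$ in position $\mathcal I'\times\mathcal I$, and zeros elsewhere. Put

$$Z(Y)=\widetilde U\big(d^{-1}I_d\otimes\Lambda+\Delta(Y)\big)\widetilde V^H,\qquad\|Y\|\leqslant a:=\frac1{4d\sqrt n}.$$

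By (18) the middle factor is positive semidefinite, and its diagonal blocks do not depend on $Y$. Therefore

$$\mathcal BZ(Y)=\mathcal BX\qquad\text{and}\qquad\|Z(Y)\|_*=\|\mathcal BX\|_*.$$

Consider the symmetric compact convex set

$$\mathcal K=\{\mathcal G(Z(Y)-Z(0)):\|Y\|\leqslant a\}.$$

At each fixed unit vector, its support function has the law of $a\sqrt{2/p_1}\,\|G\|_*$, where $G$ is a standard complex Gaussian $N\times N$ matrix. We have $\mathbb E\|G\|_*\geqslant cN^{3/2}$, and the nuclear norm is $\sqrt N$-Lipschitz. So this value lies between $1/2$ and $3/2$ times its mean, except with probability $2e^{-cN^2}$.

Since $p_1/N^2$ is small, these bounds hold with probability at least $0.99$ on a $(1/10)$-net of the unit sphere of $\mathbb C^{p_1}$. The support function is then at most $5/3$ times the mean on the whole sphere, and hence at least $1/2-1/6=1/3$ times the mean. Thus $\mathcal K$ contains the centered ball of radius

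$$c\,aN^{3/2}/\sqrt{p_1}\geqslant c_1\sqrt{k/j},$$

where $c_1>0$ depends only on $\delta,t$.

Choose $\mu=(c_1/4)\sqrt{k/j}$, which is at least one when $k/j$ is large. The matrix $Z(0)$ is the orthogonal projection of $X$ onto the range of $\mathcal B^*$. Hence $\|X-Z(0)\|_F\leqslant\|X\|_F\leqslant2\mu$, and $\|\mathcal G(X-Z(0))\|_2\leqslant4\mu$ with probability at least $0.99$. On these events $\mathcal G(X-Z(0))\in\mathcal K$, so some $Z(Y)$ is feasible for P.

*The error.* Every feasible $Z$ satisfies

$$\|Z\|_*\geqslant\mathrm{Re}\langle Z,\widetilde U\widetilde V^H\rangle=\|\mathcal BX\|_*.$$

Since some $Z(Y)$ is feasible, equality holds for every solution. This forces the left singular vectors of the solution that have nonzero singular values into the range of $\widetilde U$. Its last $n-dq\geqslant n/2$ rows therefore vanish.

With probability at least $0.99$, the first column of $U$ has norm at least $1/2$ on these rows, and then $\|X^\star-X\|_F\geqslant\mu/2$. All the events above, including (17), hold together with probability greater than $1/3$. By Fubini's theorem, some fixed $\mathcal G$ has the required properties. ∎

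# 5 Conclusion

The Frobenius-norm inequality (1) fails for worst-case matrices. It holds for every operator below the sharp restricted isometry threshold once the remainder is randomly oriented. The optimal order of $K_0$ is then $\sqrt{p/(mr)}$ under arbitrary noise, and $\sqrt{1+\delta_{\lceil p/m\rceil}}$ under zero or isotropic noise. The matching examples are square, and we have not optimized the factors depending on $\delta$ and $t$.

Two questions remain open. One is whether the margin $\|\nu\|_2\leqslant\epsilon/2$ can be removed from Theorem 2.1(b). The other is whether, in that setting, orthogonal rows of equal norm always give a dimension-free $K_0$.
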